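# A dichotomy for linear approximations of convex semialgebraic sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we determine which convex semialgebraic sets have polyhedral approximations of subpolynomial size when additional variables are allowed. Let $K$ be a fixed compact convex semialgebraic set with the origin in its interior. We prove that, as $\epsilon\to0$, the number of linear inequalities needed to approximate $K$ with accuracy $\epsilon$ is either $\epsilon^{-o(1)}$ or at least $\epsilon^{-c}$ for some $c>0$. A geometric condition on the limits of the linear images of the cone over $K$ decides which case occurs.

The first case holds for every such set of dimension at most four, and for every such set with a real-analytic boundary. The second occurs in dimension five. Our upper bound is an existence result, and we do not claim that it is polylogarithmic.

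**Keywords.** polyhedral approximation, linear optimization, extended formulation, semialgebraic set.

## 1 Introduction

A convex problem can be handed to a linear solver once its feasible region has been replaced by a polyhedron. In the original variables this is expensive: accuracy $\epsilon$ in $\mathbb R^d$ can be reached with $O(\epsilon^{-(d-1)/2})$ inequalities [Dud74], and the ball needs that many. With additional variables, Ben-Tal and Nemirovski [BTN01] approximate the ball using only $O(d\log\frac1\epsilon)$ inequalities.

Glineur [Gli00] simplified and shortened their construction, which folds a disc along its axes of symmetry. His report ends by asking whether other convex sets can be treated similarly, given the apparent importance of symmetry. We answer this question, at the level of the exponent of $1/\epsilon$, for all *semialgebraic* convex bodies, i.e. those defined by a Boolean combination of polynomial inequalities.

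Throughout, $K\subset\mathbb R^d$ is compact, convex and semialgebraic, with the origin in its interior.

**Definition 1.1.** *The size $\sigma_K(\epsilon)$ is the least number of inequalities in a system of real linear equations and inequalities whose solution set projects onto a set $P$ with $K\subseteq P\subseteq(1+\epsilon)K$.*

Put $D=d+1$ and let $C\subset\mathbb R^D$ be the cone generated by $\{1\}\times K$. We write $L^*$ for the dual of a cone $L$, $\mathbb B$ for the closed unit ball, and $\rho(L,L')$ for the Hausdorff distance between $L\cap\mathbb B$ and $L'\cap\mathbb B$.

**Definition 1.2.** *A limit cone of $K$ is a closed convex cone that is a $\rho$-limit of cones $TC$, with $T$ invertible. It need not be pointed or full-dimensional.*

**Definition 1.3.** *A closed convex cone $L$ is twisted if there are a real-analytic manifold $W$, analytic maps $u:W\to L$ and $v:W\to L^*$, and analytic vector fields $V_1,\dots,V_l$, each satisfying $V_iu\equiv0$ or $V_iv\equiv0$, such that*
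$$\langle u,v\rangle\equiv0\qquad\text{but}\qquad\langle V_1\cdots V_l\,u,\,v\rangle\not\equiv0 .$$

Informally, we slide a complementary pair by moving one of its members at a time. The cone is twisted if the final $u$ can fail to be complementary to the initial $v$.

**Theorem 1.1.** *Let $K$ be as above.*

a. *If no limit cone of $K$ is twisted, then for every $\eta>0$ we have $\sigma_K(\epsilon)\le\epsilon^{-\eta}$ for all sufficiently small $\epsilon$.*

b. *If some limit cone of $K$ is twisted, then there is $c>0$ such that $\sigma_K(\epsilon)\ge\epsilon^{-c}$ for all sufficiently small $\epsilon$.*

**Corollary 1.1.** *For $K$ as above, we have $\sigma_K(\epsilon)=\epsilon^{-o(1)}$ whenever $d\le4$, and whenever the boundary of $K$ is a real-analytic hypersurface. The bound $d\le4$ cannot be raised.*

Earlier logarithmic constructions use reflections [BTN01, Gli00, KP11, FRT12] or pass through a second-order cone representation. Such a representation always exists in the plane [Sch21], although accuracy does not automatically transfer through it [Gli00, Section 2.9]. For random polytopes approximating a ball, Kwan, Sauermann and Zhao [KSZ22] save a square root by letting distant caps share variables, an idea that also underlies our construction. The lower bounds of [BFPS15, Faw21, SP23] concern sets of growing dimension. We know of no earlier criterion covering all convex semialgebraic bodies.

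Section 2 proves part a, which is the main contribution. Section 3 studies twisted cones and proves part b and the corollary. Some remarks close the article.

## 2 Approximating sets without twisted limit cones

### 2.1 Principle

We have to write the slack $\langle x,y\rangle$ between points and valid inequalities, increased by $\epsilon$, as a short sum of nonnegative products. There are three steps.

a. **Rescaling.** In the absence of twisting, a nearly complementary pair $(x,y)$ has a common change of coordinates that explains why its slack is small. Each of $x$ and $y$ determines a short list containing it (Sections 2.3 and 2.4).

b. **Bounding.** Sperner's lemma bounds the slack in terms of the disagreements between the two lists (Section 2.5).

c. **Gluing.** Hashing provides a partition of unity that selects the finest common change of coordinates. In these coordinates a coarse grid is enough (Sections 2.6 and 2.7).

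### 2.2 Certified inequalities

Let $X=\{1\}\times K$ and $Y=\{y\in C^*\mid y_0=1\}$. A *kernel* is a real function on $X\times Y$, for example $S(x,y)=\langle x,y\rangle$. A *rectangle* is a product subset of $X\times Y$. Indicators are written $1_R$ or $[\,\cdot\,]$.

**Definition 2.1.** *We write $F\preceq G$, with size $r$, if $G-F=\sum_{i=1}^rf_i(x)g_i(y)$ for nonnegative functions $f_i,g_i$.*

The next lemma is a form of Yannakakis' theorem [Yan91, BFPS15].

**Lemma 2.1.** *If $0\preceq S+\epsilon$ with size $r$, then $\sigma_K(\epsilon)\le r$. Conversely, $0\preceq S+\epsilon$ with size $\sigma_K(\epsilon)+1$.*

*Proof.* A point $z$ lies in $(1+\epsilon)K$ exactly when $\langle(1,z),y\rangle+\epsilon\ge0$ for all $y\in Y$. For the first claim, use the system $w\ge0$, $\langle(1,z),y\rangle+\epsilon=\sum_iw_ig_i(y)$ for $y\in Y$. Finitely many of these equations imply the others.

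For the converse, Farkas' lemma writes each function $\langle(1,z),y\rangle+\epsilon$, on the lifted polyhedron, as a nonnegative combination of its slacks and of $1$. Evaluate at a chosen preimage of each $z\in K$. □

We use three rules.

- **(R1)** Certified inequalities can be added, which adds sizes, and multiplied by a kernel $H\succeq0$, which multiplies sizes. Moreover $\pm F\preceq G$ and $\pm F'\preceq G'$ imply $\pm FF'\preceq GG'$, because $2(GG'\mp FF')=(G+F)(G'\mp F')+(G-F)(G'\pm F')$.
- **(R2)** If $|f(x)|\le a$ and $|g(y)|\le b$ on a rectangle $R$, the same identity gives $\pm fg1_R\preceq ab1_R$ with size 2.
- **(R3)** If two kernels depend on $x$ only through a function taking $r$ values, a pointwise inequality between them is certified with size $r$.

We fix a large integer $k$ and let $n\to\infty$. Constants in $O(\cdot)$ may depend on $K$ and $k$, and those in $O_K(\cdot)$ only on $K$. The letter $\Lambda$ denotes a factor $2^{o(n)}$ that may change from line to line.

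A *label* is a pair of bit strings $a(x),a'(y)$ of equal length $O(n)$. Its *distance* is the kernel $t$ that counts the positions where they differ. We have $0\preceq t\preceq O(n)$ and $t\preceq t^2$, with size $n^{O(1)}$.

A rectangle $R$ *separates* a label if, at some position, $a$ and $a'$ are constant and different on $R$. Then $1_R\preceq t$, since a difference of nested rectangles is a disjoint union of two rectangles. If $R$ separates $O(1)$ labels, multiplication gives $1_R\preceq\prod_jt_j$ with size $n^{O(1)}$.

Call a Boolean function *shallow* if it has a circuit of fan-in two and depth $O(\log^2n)$. On $O(n)$-bit inputs, the following are shallow [Weg87]: parity, addition, multiplication, division with remainder, shifts, locating the leading bit, and bounded compositions of these. So are threshold functions with arbitrary real weights, since the weights can be replaced by integers of $O(n\log n)$ bits [Mur71].

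The next lemma is due to Karchmer and Wigderson [KW90]. Its use for nonnegative factorizations goes back to Hrubeš [Hru12].

**Lemma 2.2.** *Let $\varphi$ be a shallow function of $O(1)$ labels with distances $t_j$. The set $\{\varphi(a)\ne\varphi(a')\}$ is a disjoint union of $\Lambda$ rectangles, each separating one of these labels. In particular $[\varphi(a)\ne\varphi(a')]\preceq\Lambda\sum_jt_j$ with size $\Lambda$.*

*Proof.* Push negations to the inputs, fix the two output values, and walk down the circuit. At an OR gate, the side with value 1 chooses an input with value 1. At an AND gate, the side with value 0 chooses an input with value 0. The two sides keep different values down to an input bit, and each sequence of choices defines a rectangle. □

### 2.3 One rescaling step

For the rest of Section 2, no limit cone of $K$ is twisted. We use standard semialgebraic geometry freely [BCR98].

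The Hausdorff limits of a semialgebraic family of compact subsets of $\mathbb B$ again form a semialgebraic family [Brö92, LS04]. Hence the limit cones form a semialgebraic family $(L_p)_{p\in\mathcal P}$, and the set of these cones is compact for $\rho$. For $z\in\mathbb B$, both $\operatorname{dist}(z,L)$ and
$$\operatorname{dist}(z,L^*)=\max_{u\in L\cap\mathbb B}\langle-u,z\rangle$$
are 1-Lipschitz functions of $L$. Let
$$\mathcal Z=\{(p,u,v)\mid u\in L_p\cap\mathbb B,\ v\in L_p^*\cap\mathbb B,\ \langle u,v\rangle=0\}.$$

**Lemma 2.3.** *There is a semialgebraic map $U$ from $\mathcal Z$ to the subspaces of $\mathbb R^D$, with $u\in U$ and $v\perp U$, that takes boundedly many values when $(p,u)$ is fixed, and also when $(p,v)$ is fixed.*

*Proof.* Partition $\mathcal Z$ into pieces parametrized diffeomorphically by open cubes, using Nash (analytic and semialgebraic) maps. By induction on dimension, it suffices to define $U$ on a dense open semialgebraic subset of one cube.

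Let $\mathcal N$ be the field of fractions of the Nash functions on the cube. Choose Nash vector fields $V_i$, some spanning the kernel of $d(p,u)$ over $\mathcal N$ and the others spanning the kernel of $d(p,v)$. Among $u$ and its iterated derivatives along these fields, choose a basis $e_1,\dots,e_r$ of their $\mathcal N$-span.

Near a generic point, the level set of $p$ is an analytic manifold to which all the $V_i$ are tangent. Since $L_p$ is not twisted, $\langle e_j,v\rangle=0$ there, and hence everywhere.

Restrict to a dense open semialgebraic set on which both differentials have constant rank, the fields span their kernels, the $e_j$ are independent, and the coordinates of $u$ and of every $V_ie_j$ in this basis have no poles. Put $U=\operatorname{span}(e_1,\dots,e_r)$. Since $V_ie_j\in U$, the subspace $U$ is locally constant on the fibres of $(p,u)$ and of $(p,v)$. These fibres have boundedly many connected components. □

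Call $(u,v)\in\mathbb B^2$ *$\theta$-complementary* for $L$ if $\operatorname{dist}(u,L)$, $\operatorname{dist}(v,L^*)$ and $\langle u,v\rangle$ are all at most $\theta$. Put $\gamma=5D$.

**Lemma 2.4.** *There are $c,\theta_0\in(0,1)$ and an integer $b$ with the following property. Let $T$ be invertible, $0<\theta<\theta_0$ and $\beta=\theta^{-c}$. To all $u,v\in\mathbb B$ we can attach lists $M_1(u),\dots,M_b(u)$ and $M_1'(v),\dots,M_b'(v)$ of integer matrices, each satisfying $\|M\|\le\gamma\beta$ and $\|M^{-1}\|\le1$, such that*

a. *$\|M_e(u)u\|\le\gamma$ and $\|M_e'(v)^{-T}v\|\le\gamma/\beta$ for every $e$;*

b. *the two lists share a matrix whenever $(u,v)$ is $\theta$-complementary for $TC$.*

*Proof.* Identify subspaces with orthogonal projectors. Enumerating the values in Lemma 2.3 gives finitely many semialgebraic maps $A_i(p,u)$ and $B_j(p,v)$ on $\mathcal P\times\mathbb B$ such that, at each point of $\mathcal Z$, we have $A_i=B_j=U$ for some $i,j$.

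We may also require that this $A_i(p,\cdot)$ be continuous at $u$. To see this, decompose $\mathcal P\times\mathbb B$ into cells on which $A_i$ is continuous. For each cell, add to the list the map that evaluates $A_i(p,\cdot)$ at a semialgebraically chosen nearest point of the fibre of that cell over $p$, or at $u$ itself if there is no nearest point. The fibre is locally closed, so the new map is continuous at each of its points and equals $A_i$ there. We treat the $B_j$ likewise.

For fixed $p$, the bounded semialgebraic function
$$E(p,u,v)=\min_{i,j}\big(\|A_i-B_j\|+\|u-A_iu\|+\|B_jv\|\big)$$
therefore tends to zero at every complementary pair of $L_p$. Define
$$\phi(\theta)=\sup_{p'}\ \inf_p\ \sup\{E(p,u,v)\mid(u,v)\text{ is $\theta$-complementary for }L_{p'}\}.$$
Given $\eta>0$, compactness of $\mathbb B^2$ gives for each $p$ a number $s_p>0$ such that $E(p,\cdot,\cdot)\le\eta$ on the $s_p$-complementary pairs of $L_p$. Finitely many $\rho$-balls with centre $L_p$ and radius $s_p/2$ cover all limit cones. Thus $\phi(\theta)\le\eta$ once $\theta$ is below the least of these radii. So $\phi$ tends to zero. Being semialgebraic, it satisfies $\phi(\theta)<\theta^c$ for some $c\in(0,1)$ and all small $\theta$.

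Given $T$, choose $p$ such that $E(p,\cdot,\cdot)<1/\beta$ on the $\theta$-complementary pairs of $TC$. Fix a maximal $1/\beta$-separated set of projectors $\Pi$.

- For $u$, list those $\Pi$ that are within $2/\beta$ of some $A_i(p,u)$ and satisfy $\|u-\Pi u\|\le2/\beta$.
- For $v$, list those $\Pi$ that are within $2/\beta$ of some $B_j(p,v)$ and satisfy $\|\Pi v\|\le2/\beta$.

The lists have bounded length. When $E<1/\beta$, both contain any $\Pi$ within $1/\beta$ of the minimizing $A_i$.

Replace $\Pi$ by the entrywise rounding $M$ of $M_0=D(\Pi+\beta(I-\Pi))$. Then $M=(I+E_0)M_0$ with $\|E_0\|\le\frac12$, which gives all the stated bounds. Finally, pad the first list with $I$ and the second with $\lceil\beta\rceil I$. □

### 2.4 Decomposition

Assume $k\ge2/c$, and put $\beta=2^{n/k}$ and $\theta=\beta^{-1/c}$. Note that $2^{-n}\le\theta^2$ and $\Lambda\theta\to0$.

Cover $\mathbb B$ by $\theta^{-O_K(1)}$ cubes of diameter $\theta/(4D)$. Assign each $u\in\mathbb B$ to a cube containing it, and let $\bar u\in\mathbb B$ be a fixed representative of that cube.

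By quantifier elimination, whether a given cube meets $TC$, and whether it meets $(TC)^*$, is decided by the signs of boundedly many polynomials of bounded degree in the entries of $T$. The *type* of $T$ is the list of these signs for all cubes. A family of $r$ polynomials of bounded degree in boundedly many variables has $r^{O(1)}$ sign patterns [PR93], so there are $\theta^{-O_K(1)}$ types. For each type, fix the lists of Lemma 2.4 for one matrix of that type.

Consider the tree of depth $k$ in which the children of a node are indexed by pairs $(e,e')\in\{1,\dots,b\}^2$. We attach to each node $i$ integer matrices $T_i(x)$ and $T_i'(y)$, both equal to $I$ at the root. Let $R_0\ge1$ bound the norms on $X$ and $Y$. For a node of depth $h$, put
$$\delta_i=\beta^{-h},\qquad u_i=\frac{T_ix}{R_0(2\gamma)^h},\qquad v_i=\frac{T_i'^{-T}y}{R_0(2\gamma)^h\delta_i}.$$
Its child $(e,e')$ receives $M_e(\bar u_i)T_i$ and $M'_{e'}(\bar v_i)T_i'$, where the lists are those for the type of $T_i$ and the type of $T_i'$ respectively.

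Since $\beta\theta\le1$, Lemma 2.4 shows inductively that $u_i,v_i\in\mathbb B$. All matrix entries are at most $\gamma^k2^n$ in absolute value, so each pair $(T_i,T_i')$ is a label of length $O_K(n)$. Let $t_i$ be its distance.

Number the nodes $1,\dots,m$ by decreasing depth. Then $m=2^{O_K(k)}$, $2^{-n}=\delta_1\le\dots\le\delta_m=1$ and $t_m=0$. Define
$$N_i=t_1\cdots t_{i-1},\qquad S_i=\langle T_ix,T_i'^{-T}y\rangle .$$
Thus $S_i=S$ wherever $t_i=0$.

**Lemma 2.5.** *For each node $i$ that is not a leaf, there is a kernel $J_i\succeq0$ such that, with size $2^{O_K(n/k)}$,*
$$S_i\succeq\delta_i(\theta/2-\Lambda J_i)\qquad\text{and}\qquad J_iN_i\preceq\Lambda t_iN_i .$$

*Proof.* Partition $X\times Y$ into $\theta^{-O_K(1)}$ rectangles by fixing the types of $T_i,T_i'$ and the cubes of $u_i,v_i$. Call a rectangle *bad* if $\langle\bar u_i,\bar v_i\rangle\le\theta$, and let $J_i$ be the indicator of the union of the bad rectangles.

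On the other rectangles, apply (R2) to
$$\langle u_i,v_i\rangle=\langle\bar u_i,\bar v_i\rangle+\langle u_i-\bar u_i,v_i\rangle+\langle\bar u_i,v_i-\bar v_i\rangle$$
to certify the lower bound $\theta/2$. On bad rectangles, (R2) certifies the lower bound $-D$. As $S_i=R_0^2(2\gamma)^{2h}\delta_i\langle u_i,v_i\rangle$, the first inequality follows.

Let $R$ be bad. If its two types differ, some fixed polynomial has different signs at $T_i$ and $T_i'$ throughout $R$. A sign test is a threshold function of the bits of the monomials, hence shallow. Lemma 2.2 gives $1_R\preceq\Lambda t_i$.

If the types agree, the cubes of $u_i\in T_iC$ and $v_i\in(T_i'C)^*$ meet, respectively, the representative cone of this type and its dual. So $(\bar u_i,\bar v_i)$ is $\theta$-complementary for that cone. By Lemma 2.4 there are a child $j<i$ and a fixed matrix $M$ with $T_j=MT_i$ and $T_j'=MT_i'$ on $R$. Lemma 2.2, applied to each bit of this product, gives $1_Rt_j\preceq\Lambda1_Rt_i$. We also have $N_i\preceq t_jN_i$.

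In both cases $1_RN_i\preceq\Lambda1_Rt_iN_i$. Summing over the bad rectangles and using $J_i\preceq1$ proves the second inequality. □

### 2.5 A bound on the slack

Pointwise, $S=O(\delta_j)$ for the first $j$ with $t_j=0$. We now certify this, in a form that also applies to $S-S_i$.

**Lemma 2.6.** *Let $f(x),g(y)$ be vectors of dimension $O(1)$, and let $2\le l=O(1)$. For $j\le l$, let $F_j(x),F_j'(y)$ be invertible integer matrices forming a label with distance $t_j$, where $F_l=F_l'=I$. Suppose that*
$$\|F_jf\|=O(1),\qquad\|F_j'^{-T}g\|=O(\delta_j),\qquad0<\delta_1\le\dots\le\delta_l .$$
*Then $\pm\langle f,g\rangle\preceq\Lambda\sum_{j=1}^l\delta_j\,t_1\cdots t_{j-1}$ with size $\Lambda$.*

*Proof.* We interpolate between the matrices over a simplex, in such a way that neighbouring matrices differ by factors from a fixed finite set.

*Rounding a quadratic form.* Write a positive definite rational matrix as $Q=R^TER$, with $R$ unit upper triangular and $E$ diagonal. Let $A$ be diagonal, with powers of two as entries and $A^2\le E<4A^2$. Integer column operations give $ARA^{-1}=R_1Z$, where $Z$ is an integer unit upper triangular matrix and $R_1$ is unit upper triangular with off-diagonal entries in $[0,1)$. Put $\Gamma(Q)=ZA$.

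As $AR=R_1\Gamma(Q)$, the forms $Q$ and $\Gamma(Q)^T\Gamma(Q)$ are within constant factors of each other. Computing $\Gamma(Q)$ takes boundedly many of the integer operations listed in Section 2.2.

Suppose that $Q$ and $\tilde Q$ are within constant factors. Then so are $E$ and $\tilde E$, because
$$E_{ii}=\min\{z^TQz\mid z_i=1,\ z_j=0\text{ for }j>i\}.$$
Hence $\Gamma(\tilde Q)\Gamma(Q)^{-1}=\tilde Z\tilde AA^{-1}Z^{-1}$ has bounded denominators. It also has bounded norm, so it belongs to a fixed finite set.

*Interpolation.* Choose an integer $2\le G=O(n)$ so large that $2^{2-G}F_j^TF_j\le F_i^TF_i$ as quadratic forms for all $i,j,x$, and likewise for the $F_j'$. This is possible because the matrices and their inverses have norm $2^{O(n)}$.

Take the standard triangulation of a simplex whose vertex set is $\{\lambda\in\mathbb Z_+^l\mid\sum_j\lambda_j=lG\}$. It has $n^{O(1)}$ simplices, and adjacent vertices differ by at most one in each coordinate. Let $\Delta_j$ be the face spanned by the first $j$ corners. Set
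$$w_j(\lambda)=\begin{cases}0&\text{if }\lambda_j\le1,\\2^{\min(\lambda_j-G,0)}&\text{otherwise,}\end{cases}\qquad Q_\lambda=\sum_jw_j(\lambda)F_j^TF_j,\qquad\Gamma_\lambda=\Gamma(Q_\lambda).$$
Define $\Gamma'_\lambda$ in the same way from the $F_j'$, and put
$$\kappa(\lambda)=\langle\Gamma_\lambda f,\Gamma_\lambda'^{-T}g\rangle .$$
All weights are at most 1. On $\Delta_j$, one of $w_1,\dots,w_j$ equals 1. Therefore
$$\|\Gamma_\lambda f\|=O(1),\qquad\|\Gamma_\lambda'^{-T}g\|=O(\delta_j)\qquad(\lambda\in\Delta_j).\tag{2.1}$$

For adjacent vertices we have $Q_\lambda\le(2+l)Q_\mu$, so the *transitions* $\Gamma_\mu\Gamma_\lambda^{-1}$ and $\Gamma_\mu'\Gamma_\lambda'^{-1}$ lie in a fixed finite set. Call the edge *defective* if these two transitions differ. If it is not defective, then $\kappa(\lambda)=\kappa(\mu)$.

*Colouring.* For each vertex $\nu$, partition $X\times Y$ into $O(1)$ rectangles by fixing both transitions on every edge of every simplex containing $\nu$. These transitions are shallow functions of the labels $j$ with $\nu_j>0$, because the other weights vanish on those simplices.

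On a rectangle where none of these edges is defective, give $\nu$ the colour $\min\{j\mid\nu_j>0\}$. Any other rectangle is cut by Lemma 2.2 into $\Lambda$ rectangles, each separating a label $j$ with $\nu_j>0$. There we give $\nu$ the colour $j$.

For each $(x,y)$ we obtain a Sperner colouring. Since label $l$ is never separated, only the last corner has colour $l$.

*Summation.* Orient $\Delta_j$, and give each $(j-1)$-simplex of $\Delta_j$ with colours $1,\dots,j$ the sign of its colour ordering. Let $I_j(\kappa)$ be the signed sum, over these simplices, of the value of $\kappa$ at the vertex of colour 1.

Consider the cochain that assigns the same signed value to each $(j-2)$-simplex with colours $1,\dots,j-1$, and zero to the others. Sum its coboundary over $\Delta_j$. Interior faces cancel, and on the boundary only $\Delta_{j-1}$ contributes. With suitably chosen orientations, this gives
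$$I_j(\kappa)=I_{j-1}(\kappa)+\sum_\tau E_\tau .\tag{2.2}$$
Here $\tau$ runs over the $(j-1)$-simplices of $\Delta_j$. The term $E_\tau$ vanishes unless the colours of $\tau$ are $1,1,2,\dots,j-1$. In that case $E_\tau=\pm(\kappa(\lambda)-\kappa(\mu))$, where $\lambda,\mu$ are its two vertices of colour 1.

Identity (2.2) holds for any function on the vertices. For the constant function it gives $I_l(1)=I_1(1)=1$. Every fully coloured simplex of $\Delta_l$ contains the last corner, so $Q_\lambda=Q'_\lambda=I$ and $\kappa=\langle f,g\rangle$ at all its vertices. Thus $I_l(\kappa)=\langle f,g\rangle$.

Fix $\tau$ and overlay the partitions attached to its vertices. This yields $\Lambda$ rectangles on which its colours and defective edges are fixed. If $E_\tau$ is not identically zero on such a rectangle $R$, then $\tau$ has a defective edge. All its colours then come from separation, so $R$ separates labels $1,\dots,j-1$. By (2.1) and (R2),
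$$\pm E_\tau1_R\preceq O(\delta_j)1_R\preceq O(\delta_j)\,t_1\cdots t_{j-1}.$$
Finally, $\pm I_1(\kappa)\preceq O(\delta_1)$. Summing (2.2) over $j$ completes the proof. □

We return to the tree and put $H=\sum_{j=1}^m\delta_jN_j$. Taking $f=x$ and $g=y$ gives
$$\pm S\preceq\Lambda H.\tag{2.3}$$
For $i<m$, take $f=(x,T_ix)$ and $g=(y,-T_i'^{-T}y)$, so that $\langle f,g\rangle=S-S_i$. Use the matrices
$$F_i=\begin{pmatrix}2^nT_i&-2^nI\\0&I\end{pmatrix},\qquad F_j=\begin{pmatrix}T_j&0\\0&I\end{pmatrix}\quad(j>i),$$
and their primed versions. They are encoded by appending constant bits, so the distances are still $t_i,\dots,t_m$. We have $F_if=(0,T_ix)$ and $F_i'^{-T}g=(2^{-n}T_i'^{-T}y,0)$. Lemma 2.6 therefore gives
$$\pm(S-S_i)\preceq\Lambda\Big(2^{-n}\delta_i+\sum_{j>i}\delta_j\,t_i\cdots t_{j-1}\Big).\tag{2.4}$$
This also holds for $i=m$, since $S_m=S$.

### 2.6 A partition of unity

From now on, all inequalities have size $2^{O_K(n/\log k)}$. The number of certificates of this size that we multiply together is bounded independently of $k$. Longer products involve only certificates of size $\Lambda$.

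The kernel $\Phi_i$ below imitates $[t_i=0]$. The kernel $\Psi_i$ imitates the event that $i$ is the first index with $t_i=0$.

**Lemma 2.7.** *There are kernels $\Phi_i,\Psi_i$, for $1\le i\le m$, such that*
$$0\preceq\Phi_i\preceq1,\qquad t_i\Phi_i\preceq\Lambda\theta^2t_i,\qquad0\preceq\Psi_i\preceq\Lambda\Phi_iN_i,\qquad\pm\Big(1-\sum_i\Psi_i\Big)\preceq\Lambda\theta^2 .$$

*Proof.* Let $\mathbb F$ be a field of characteristic two with $\theta^{-2}\le|\mathbb F|<2\theta^{-2}$. Cut each label into $O_K(k)$ symbols of $\mathbb F$, so that there are $2^{O_K(k)}$ symbols in all. Assign to them distinct monomials in $s_1,\dots,s_h$ with individual degrees below $q$, where $q=\lceil\sqrt k\rceil$ and $h=O_K(k/\log k)$. Note that
$$|\mathbb F|^{q+h}=2^{O_K(n/\log k)} .$$
Let $z_j$ be the polynomial whose coefficients are the differences between corresponding symbols on the two sides of label $j$. For a set $J$ of labels, put
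$$z_J=\sum_{j\in J}z_j,\qquad\Phi_J=\Pr_{s\in\mathbb F^h}\big(z_J(s)=0\big),\qquad\Phi_i=\Phi_{\{i\}} .$$
For fixed $s$, each bit of the value computed on either side is a parity. So (R3) and Lemma 2.2 give
$$0\preceq\Phi_J\preceq1,\qquad1-\Phi_J\preceq\Lambda\sum_{j\in J}t_j.\tag{2.5}$$

Next we certify the Schwartz–Zippel bound, one variable at a time. Fix a monomial $s^e$. Let $c_r$ be the coefficient of $s_{r+1}^{e_{r+1}}\cdots s_h^{e_h}$ in $z_J$ after substituting values for $s_1,\dots,s_r$. Thus $c_0$ is the coefficient of $s^e$, and $c_h=z_J(s)$. As a polynomial in $s_r$, the quantity $c_r$ has degree below $q$, and $c_{r-1}$ is one of its coefficients. Hence
$$[c_0\ne0][c_h=0]\le\sum_{r=1}^h[c_{r-1}\ne0][c_r=0],\qquad\mathbb E_{s_r}[c_{r-1}\ne0][c_r=0]\le\frac q{|\mathbb F|}.$$
For fixed $s$, the first inequality depends on $x$ through $h+1$ field elements. For fixed $s_1,\dots,s_{r-1}$, the second depends on $x$ through $q$ field elements. Both are certified by (R3), and averaging gives $[c_0\ne0]\Phi_J\preceq hq\theta^2$. Multiply by the indicator that a given bit of this symbol differs, and sum over all bits of label $j$. We obtain
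$$t_j\Phi_J\preceq\Lambda\theta^2t_j\qquad(j\in J).\tag{2.6}$$

For $J'=J\cup\{i\}$, write
$$\Phi_i\Phi_J-\Phi_{J'}=\Phi_i\Phi_J(1-\Phi_{J'})-\Phi_{J'}\big((1-\Phi_i)+\Phi_i(1-\Phi_J)\big).$$
By (2.5) and (2.6), each of the two terms is certified to lie between $0$ and $\Lambda\theta^2$. Thus
$$\pm(\Phi_i\Phi_J-\Phi_{J\cup\{i\}})\preceq\Lambda\theta^2.\tag{2.7}$$

Let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character, and define
$$\Omega_i=\mathbb E_{s\in\mathbb F^h,\,w\in\mathbb F}\prod_{j<i}\big(1-\chi(wz_j(s))\big)=\sum_{J\subseteq\{1,\dots,i-1\}}(-1)^{|J|}\Phi_J .$$
Each factor is twice the indicator that a parity differs on the two sides. Lemma 2.2, applied for each $(s,w)$, gives $0\preceq\Omega_i\preceq\Lambda N_i$.

Put $\Psi_i=\Phi_i\Omega_i$. The second expression for $\Omega_i$ and (2.7) give $\pm(\Psi_i-\Omega_i+\Omega_{i+1})\preceq\Lambda\theta^2$. These differences telescope, with $\Omega_1=1$ and $\Omega_{m+1}=0$ because $z_m=0$. □

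### 2.7 Size of the approximation

*Proof of Theorem 1.1.a.* Write
$$S=S\Big(1-\sum_i\Psi_i\Big)+\sum_i(S-S_i)\Psi_i+\sum_iS_i\Psi_i .$$
We bound each part using Lemma 2.7.

By (2.3), the first part is $\succeq-\Lambda\theta^2H$. So is the second, by (2.4), because $2^{-n}\le\theta^2$, $\Psi_i\preceq\Lambda N_i$, and $t_i\cdots t_{j-1}\Psi_i\preceq\Lambda\theta^2N_j$ for $j>i$.

If $i$ is not a leaf, Lemma 2.5 gives
$$J_i\Psi_i\preceq\Lambda\Phi_iJ_iN_i\preceq\Lambda\Phi_it_iN_i\preceq\Lambda\theta^2N_i,$$
and hence $S_i\Psi_i\succeq\frac\theta2\delta_i\Psi_i-\Lambda\theta^2\delta_iN_i$. If $i$ is a leaf, then $\delta_i=2^{-n}$, and (R2) gives $S_i\Psi_i\succeq\frac\theta2\delta_i\Psi_i-\Lambda2^{-n}$. Altogether,
$$S+\Lambda2^{-n}\succeq\frac\theta2\sum_i\delta_i\Psi_i-\Lambda\theta^2H.\tag{2.8}$$

It remains to absorb $H$. For $j<i$ we have $N_i\Psi_j\preceq\Lambda N_i\Phi_j\preceq\Lambda\theta^2N_i$. Therefore
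$$N_i=N_i\Big(1-\sum_j\Psi_j\Big)+\sum_jN_i\Psi_j\preceq\Lambda\theta^2N_i+\Lambda\sum_{j\ge i}\Psi_j .$$
For large $n$ we have $\Lambda\theta^2\le\frac12$, so $N_i\preceq\Lambda\sum_{j\ge i}\Psi_j$. As the $\delta_i$ are nondecreasing, $H\preceq\Lambda\sum_j\delta_j\Psi_j$.

Since $\Lambda\theta\to0$, inequality (2.8) now gives $S+2^{-n/2}\succeq0$ for large $n$, with size $2^{O_K(n/\log k)}$. Taking $n=\lceil2\log_2\frac1\epsilon\rceil$ in Lemma 2.1, we obtain $\sigma_K(\epsilon)\le\epsilon^{-O_K(1/\log k)}$ for all small $\epsilon$. The integer $k$ can be arbitrarily large. □

## 3 Twisted cones

### 3.1 A normal form

Let $L$ be twisted, and choose a point where $\langle V_1\cdots V_lu,v\rangle\ne0$. By Nagano's theorem [Nag66], this point lies on an analytic submanifold whose tangent spaces are spanned by the $V_i$ and their iterated brackets. Replace $W$ by this submanifold, and move to a nearby point $w_0$ around which $u$ and $v$ have constant rank. After shrinking $W$ and scaling, we may assume the following.

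- $W$ is a connected coordinate neighbourhood of $w_0$, on which $u,v\in\mathbb B$ and $\langle V_1\cdots V_lu,v\rangle\ne0$.
- We have $u=\bar u\circ\pi$ and $v=\bar v\circ\pi'$, where $\bar u,\bar v$ are analytic and $\pi,\pi'$ are analytic submersions onto bounded open subsets of Euclidean spaces. The fibres of $\pi$ are connected.
- Each $V_i$ is tangent to the fibres of $\pi$ or to those of $\pi'$, and the $V_i$ are bracket generating.

### 3.2 A lower bound on the size

The next proof adapts the argument by which curvature makes a Radon transform smoothing [CNSW99].

**Lemma 3.1.** *If $L$ is twisted, there is $c>0$ with the following property for all small $\theta$. Suppose that compact sets $A_i\times B_i$ contain no orthogonal pair and cover all pairs in $(L\cap\mathbb B)\times(L^*\cap\mathbb B)$ with inner product at least $\theta$. Then there are at least $\theta^{-c}$ of them.*

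*Proof.* Put $N=\dim W+1$. Consider the analytic manifold of chains $(w_1,\dots,w_{2N})$ with $\pi w_1=\pi w_2$, $\pi'w_2=\pi'w_3$, $\pi w_3=\pi w_4$, and so on. Let $\Theta=(\pi'w_1,\pi'w_{2N})$.

For bracket generating fields, the endpoint of some composition of $\dim W$ flows has full rank, as a function of the times, at arbitrarily small times [Kre74]. Letting the starting point vary too, we see that $\Theta$ is a submersion at points arbitrarily near the constant chain at $w_0$. So, in a connected chart around that chain, some maximal minor $J$ of $d\Theta$ is a nonzero analytic function.

Choose a smooth bump $\psi\ge0$ at $w_0$, so narrow that all chains in its support lie in this chart. Define a bounded operator between $L^2$ spaces by
$$\langle\mathcal Rf,g\rangle=\int_W\psi\cdot(f\circ\pi)(g\circ\pi').$$
For one of the sets $A\times B$, put $f=1_A\circ\bar u$ and $g=1_B\circ\bar v$, extended by zero. Then $\langle\mathcal Rf,g\rangle=0$. For a small vector $h$, let $\varphi=g(\cdot+h)-g$. The Cauchy–Schwarz and spectral Jensen inequalities give
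$$\langle\mathcal Rf,g(\cdot+h)\rangle=\langle\mathcal Rf,\varphi\rangle=O\big(\langle(\mathcal R\mathcal R^*)^N\varphi,\varphi\rangle^{1/(2N)}\big).$$
The last inner product is the integral of $\varphi(\pi'w_1)\varphi(\pi'w_{2N})$ against a fixed smooth compactly supported density on the chains.

Split this density using a smooth cutoff in $J/\lambda$. The part supported on $|J|\le2\lambda$ has mass $O(\lambda^{c_1})$ for some $c_1>0$, because $J$ is analytic. On the part supported on $|J|\ge\lambda$, Cramer's rule gives
$$(\partial_iF)\circ\Theta=J^{-1}\,\Xi_i(F\circ\Theta)$$
for every smooth $F$, with fixed smooth vector fields $\Xi_i$. Integration by parts shows that the first derivatives of the image of this part under $\Theta$ have total variation $O(\lambda^{-2})$. Translating that image by $h$ in the second variable thus changes it by $O(\|h\|\lambda^{-2})$ in total variation.

The integrand is a difference of two such translates of a bounded function. Taking $\lambda=\|h\|^{1/3}$, we obtain for some $c_2>0$, uniformly in $A$ and $B$,
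$$\langle\mathcal Rf,g(\cdot+h)\rangle=O(\|h\|^{c_2}).\tag{3.1}$$

The nonnegative analytic function $\langle u(w),\bar v(\pi'w+h)\rangle$ vanishes at $h=0$. It does not vanish identically, since otherwise $\langle u(w),v(w_0)\rangle=0$ near $w_0$, which contradicts twisting. Its first nonzero Taylor term in $h$ gives a direction $h_0$, an integer $e\ge1$ and a set of positive $\psi$-measure on which it is at least a constant times $s^e$, for $h=sh_0$ and small $s>0$.

With $s$ a suitable multiple of $\theta^{1/e}$, all these pairs must be covered. By (3.1), this takes at least a constant times $\theta^{-c_2/e}$ sets. □

*Proof of Theorem 1.1.b.* Let $L$ be a twisted limit cone. It is semialgebraic by the result on Hausdorff limits quoted in Section 2.3. Hence so is the function
$$t\mapsto\inf\{\|T\|+\|T^{-1}\|\mid\rho(TC,L)\le t\}.$$
For some $a>0$ and all small $t$, we can therefore find $T$ with $\rho(TC,L)\le t$ and $\|T\|,\|T^{-1}\|\le t^{-a}$. Let $\epsilon=t^{2a+1}$ and $r=\sigma_K(\epsilon)+1$.

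By Lemma 2.1 and homogeneity, $\langle x,y\rangle+\epsilon x_0y_0$ is a sum of $r$ nonnegative products on $C\times C^*$. Approximate each $u\in L\cap\mathbb B$ and $v\in L^*\cap\mathbb B$ within $t$ by vectors $Tx$ and $T^{-T}y$ of $\mathbb B$, with $x\in C$ and $y\in C^*$. We obtain nonnegative functions with
$$\Big|\sum_{i=1}^rf_i(u)g_i(v)-\langle u,v\rangle\Big|\le3t .$$
Discard zero terms and scale so that $f_i\le1$ and $g_i\le2$.

If $\langle u,v\rangle\ge11rt$, some term is at least $8t$. The pair then lies in one of the sets
$$\{f_i\ge2^{-j}\}\times\{g_i\ge4t2^j\},\qquad0\le j\le\log_2(1/t).$$
On the closure of each of these sets, the inner product is at least $t$. By Lemma 3.1, either $11rt$ exceeds a positive constant or $r(1+\log_2\frac1t)\ge(11rt)^{-c}$. In both cases $r$ is at least a fixed positive power of $1/\epsilon$. □

### 3.3 Low dimensions

**Theorem 3.1.** *No closed convex cone in $\mathbb R^D$ with $D\le5$ is twisted. The six-dimensional cone $\mathbb S^3_+$ of positive semidefinite $3\times3$ matrices is twisted.*

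*Proof.* Take a twisted cone in normal form. Let $B(w)$ be the span of $v$ over the $\pi$-fibre through $w$. By analyticity, any nonempty open piece of that fibre gives the same span.

Call a locally defined analytic map $z$ into $L$ *admissible* if $z\perp B$ everywhere. The map $u$ is admissible, and composition with a flow that preserves $\pi$ preserves admissibility. If the flows of all the $V_i$ did so, we would have
$$\langle u(e^{s_lV_l}\cdots e^{s_1V_1}w_0),v(w_0)\rangle=0$$
for small $s$, and differentiation would contradict twisting. So there are an admissible $z$, a field $V$ with $Vv=0$, and an integer $r$ such that $V^rz\not\perp B$ on an open set. We work in this set, and use twice that a nonnegative function has zero derivative where it vanishes.

First, if $w''$ lies in the fibre of $w$, then $\langle z(\cdot),v(w'')\rangle$ vanishes at $w$. Hence $Vz\perp B$. The vectors $z$ and $Vz$ cannot be dependent on an open set, since $V^rz$ would then be a multiple of $z$ on a smaller one. After shrinking, $z$, $Vz$ and $V^rz$ are independent.

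Second, $z(e^{sV}w)\in L$ is orthogonal to $v(e^{sV}w)=v(w)$. It is therefore orthogonal to $E(w)=\mathbb Rv(w)+\operatorname{im}dv(w)$. Differentiating in $s$ gives $D\ge3+\dim E(w)$.

If $D\le5$, the map sending $w$ to the line $\mathbb Rv(w)$ thus has rank at most one. Shrink so that its rank, and its rank along the $\pi$-fibres, are constant. If the latter is zero, then $B=\mathbb Rv$. If it is one, then $B$ is the constant space $\operatorname{span}v(W)$. In both cases $V^rz\perp B$, a contradiction.

For $\mathbb S^3_+$, take coordinates $(a,b,c)$ on $W=\mathbb R^3$. Put $u=pp^T$ and $v=qq^T$, where $p=(1,a,b+ac)$ and $q=(b,c,-1)$. Then $\langle u,v\rangle=0$. The field $V=\partial_a$ annihilates $v$, and $V'=\partial_c-a\partial_b$ annihilates $u$. Since $\langle u(e^{sV}e^{tV'}0),v(0)\rangle=s^2t^2$, we have $\langle V'^2V^2u,v\rangle(0)=4$. □

The cone $\mathbb S^3_+$ is linearly isomorphic to the cone over a five-dimensional semialgebraic body. This proves both statements about dimension in Corollary 1.1.

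### 3.4 Analytic boundaries

Benoist [Ben03] proved that a convex body with real-analytic boundary has a Gromov hyperbolic Hilbert metric. He also proved that, in this case, every convex body obtained as a limit of its projective images is strictly convex. We have to cover degenerate limits as well.

*End of the proof of Corollary 1.1.* Let $K$ have an analytic boundary, let $L$ be a limit cone, and let $v\in L^*$ satisfy $\langle u'',v\rangle>0$ for some $u''\in L$. We claim that any $u,u'\in L\cap v^\perp$ are dependent modulo $(L^*)^\perp$.

Take any $v',v''\in L^*$. There is a sequence of triples in $C$ and triples in the interior of $C^*$ whose nine inner products converge to those between $u,u',u''$ and $v,v',v''$. For each term, choose coordinates in which the sum of the three dual vectors is the first coordinate function. By John's theorem, we can also arrange that the section of $C$ where this function equals 1 lies between the balls of radii $1$ and $d$.

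All six vectors are then bounded. Along a subsequence they converge, and the sections converge to a strictly convex body. The limit corresponding to $v$ is nonzero, so the limits corresponding to $u$ and $u'$ are dependent. Therefore
$$\langle u,v'\rangle\langle u',v''\rangle=\langle u,v''\rangle\langle u',v'\rangle,$$
which proves the claim.

Suppose that $L$ is twisted, and use the normal form. Then $v$ is nowhere orthogonal to $L$, and $u\notin(L^*)^\perp$ on some open set. By the claim, the subspace $\mathbb Ru+(L^*)^\perp$ is constant along every $V_i$ on this set. It therefore contains $V_1\cdots V_lu$. It is also orthogonal to $v$, a contradiction. □

Strict convexity of $K$ alone is not enough. The body $\{X\in\mathbb S^3\mid\lambda_{\min}(X)\ge\|X\|_F^2\}$ is strictly convex, so the last paragraph of the proof shows that its own cone is not twisted. Dilating it about $X=0$, however, produces the twisted limit cone $\mathbb R_+\times\mathbb S^3_+$. After a translation, this body falls under Theorem 1.1.b.

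## 4 Concluding remarks

For convex semialgebraic bodies, the existence of linear approximations of subpolynomial size is governed by complementarity in the limit cones. Symmetry is not necessary, since every such body of dimension at most four qualifies. It is not sufficient either, since the homogeneous cone $\mathbb S^3_+$ is twisted.

Our results concern a fixed set. The constants depend on $K$ in an uncontrolled way, and the construction is not intended for computation. We have not determined the growth of $\sigma_K$ within the subpolynomial case. In particular, the proof does not show that it is polylogarithmic in dimensions three and four.
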